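# The depth of holes in the strata of extremal copositive matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

The classification of the extreme rays of $\mathcal{COP}^6$ has shown that a stratum of extremal copositive matrices may have holes. These consist of non-extremal matrices which are limits of extremal matrices with the same supports of the minimal zeros $u$ and of the products $Au$. We show that the largest dimension of a face of $\mathcal{COP}^n$ generated by such a matrix is
$$\frac{n(n+1)}2-n\log_2 n+O(n).$$
The upper bound holds for every matrix which shares these supports with an extremal matrix. For the lower bound we construct exceptional extremal matrices which converge, without any change of the supports, to a matrix whose zeros span a space of dimension $O(\log n)$.

**Keywords:** copositive matrix, extreme ray, minimal zero, face

## 1 Introduction

A real symmetric $n\times n$ matrix is *copositive* if its quadratic form is nonnegative on $\mathbb R^n_+$. These matrices form a closed convex cone $\mathcal{COP}^n$ of dimension $N=n(n+1)/2$. A copositive matrix is *extremal* if the smallest face containing it is a ray. It is *exceptional* if it is not the sum of a positive semi-definite and a nonnegative matrix.

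The exceptional extremal matrices were determined by Hildebrand [6] for $n=5$, and by Afonin, Hildebrand and Dickinson [1] for $n=6$. In [1] they are grouped into strata according to the supports of their minimal zeros $u$ and of the products $Au$. We call these data the *type* of the matrix. In [9, 10] they are called the extended minimal zero support set.

One of the findings of [1] is that, starting from order 6, the type does not decide extremality. Several strata contain holes of non-extremal matrices [1, Sections 3.6 and 6].

**Definition 1.1.** A matrix $H\in\mathcal{COP}^n$ *lies in a hole* if it is not extremal, but is a limit of extremal matrices having the same type as $H$. Its *depth* is the dimension of the smallest face of $\mathcal{COP}^n$ containing it.

The depth measures how much information about faces is lost in a classification by supports. The holes computed in [1, Section 4.5] have depth 2. For general $n$, Hildebrand [9] showed that the matrices of a given type form an open subset of an algebraic set, and that the dimension of the face is generically constant on each irreducible component. To our knowledge, the size of the jump at the remaining points has not been estimated.

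In this paper we prove that the maximal depth is $N-n\log_2n+O(n)$. Thus a ray can turn into a face of almost full dimension while the type stays fixed. Nevertheless, the type of an extremal matrix always enforces $n\log_2n-O(n)$ independent linear conditions.

Several ingredients have predecessors. Submanifolds of extremal matrices were obtained from determinantal equations in [8]. Quadratic forms with many minimizers on the simplex were built from smaller ones in [3]. Our copositivity argument is close to the certificate of [4]. Extensions of an extremal matrix by one row and column appear in [2, 11]. The extension used here nearly doubles the order, and it is designed to be compatible with a degeneration.

The upper bound is proved in Section 2. Section 3 contains two general tools, which are combined into a doubling step in Section 4. The main result is Theorem 5.1 in Section 5. Section 6 lists some open questions.

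### 1.1 Notations

We write $\mathcal S^n$ for the space of symmetric matrices, $A[x]=x^TAx$ for the quadratic form, $A_I$ for a principal submatrix, and $\mathbf 1$ for the all-ones vector. Logarithms are to base 2.

A *zero* of $A\in\mathcal{COP}^n$ is a non-zero vector $u\ge0$ with $A[u]=0$. It is *minimal* if the support of no other zero is strictly contained in $\operatorname{supp}u$. We use the following facts from [7, Sections 2–4].

- If $u$ is a zero with support $I$, then $Au\ge0$, $(Au)_I=0$ and $A_I\succeq0$.
- Every zero is a sum of minimal zeros.
- A set $I$ is the support of a minimal zero $u^I$ if and only if $A_I$ is positive semi-definite of corank 1 with a positive kernel vector. The zero $u^I$ is then unique up to scaling.
- The minimal zeros of an exceptional extremal matrix span $\mathbb R^n$.

Put $J_I=\{j\mid (Au^I)_j=0\}$. The *type* of $A$ is the set of all pairs $(I,J_I)$. Let $\mathcal F(A)$ be the linear span of the smallest face containing $A$. By [5, Theorem 17],
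$$\mathcal F(A)=\{B\in\mathcal S^n\mid (Bu^I)_j=0\ \text{ for all } I \text{ and all } j\in J_I\}.\tag{1}$$

## 2 Upper bound

In this section $A$ and $H$ are copositive matrices of the same type. The minimal zeros of $H$ are denoted by $u^I$ and those of $A$ by $v^I$.

### 2.1 Linear dependence of minimal zeros

**Lemma 2.1.** *Let $\mathcal Z$ be a non-empty family of minimal zero supports, and let $L\subset\mathbb R^n$ be a subspace with the following property. Whenever a sum $z=\sum_{I\in\mathcal Z'}u^I$ with $\mathcal Z'\subset\mathcal Z$ is a zero of $H$, the space $L$ contains all zeros of $H$ supported in $\operatorname{supp}z$. Then*
$$\dim\operatorname{span}\{v^I\mid I\in\mathcal Z\}\le2^{\dim L-1}.$$

*Proof.* Note that $u^I\in L$ for all $I\in\mathcal Z$. We use induction on $\dim L$.

Suppose first that there are $I,I'\in\mathcal Z$ and $j\in I'\setminus J_I$. Let $\mathcal Z_0$ consist of the members of $\mathcal Z$ which avoid $j$, and $\mathcal Z_1$ of the others. Then $I\in\mathcal Z_0$ and $I'\in\mathcal Z_1$. Put
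$$L_0=\{x\in L\mid x_j=0\},\qquad L_1=\{x\in L\mid (Hx)_j=0\}.$$
These are proper subspaces of $L$, because $u^{I'}\notin L_0$ and $u^I\notin L_1$.

The pair $(\mathcal Z_0,L_0)$ clearly satisfies the hypothesis. So does $(\mathcal Z_1,L_1)$: if $z$ is a zero with $j\in\operatorname{supp}z$, then every zero $x$ supported in $\operatorname{supp}z$ lies in the kernel of $H_{\operatorname{supp}z}\succeq0$, and hence $(Hx)_j=0$. By induction, each of the two families contributes at most $2^{\dim L-2}$ dimensions.

In the remaining case $I'\subset J_I$ for all $I,I'\in\mathcal Z$. Then $\sum_{\mathcal Z}u^I$ and $\sum_{\mathcal Z}v^I$ are zeros of $H$ and $A$, respectively, with a common support $T$. For either matrix, the zeros supported in $T$ form, together with the origin, the intersection of a subspace with the orthant.

The faces of this polyhedral cone correspond to the supports of its elements, that is, to the unions of minimal zero supports contained in $T$. The two cones therefore have the same face lattice and hence the same dimension. One of them lies in $L$, and the other contains all $v^I$, $I\in\mathcal Z$. The claim follows from $\dim L\le2^{\dim L-1}$. □

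Taking for $L$ the span of all zeros of $H$, we obtain the following.

**Corollary 2.2.** *If $A$ is exceptional and extremal, then the zeros of $H$ span a space of dimension at least $1+\log n$.* □

### 2.2 Rank of the linear system

Put $W_j=\operatorname{span}\{u^I\mid j\in J_I\}$ and $\rho=N-\dim\mathcal F(H)$. By (1), $\rho$ is the dimension of the span of the matrices $e_jw^T+we_j^T$, where $1\le j\le n$ and $w\in W_j$.

**Lemma 2.3.** *Fix any linear order of the indices, and let $W_j'$ be the projection of $W_j$ onto the coordinates $i\ge j$. Then $\rho\ge\sum_j\dim W_j'$. Moreover, $\sum_j\dim W_j\le2\rho$.*

*Proof.* In each $W_j$ choose a subspace which projects isomorphically onto $W_j'$. Suppose that $\sum_j(e_jw_j^T+w_je_j^T)=0$ for vectors $w_j$ from these subspaces, not all zero. Let $j$ be the last index with $w_j\ne0$. The entries $(i,j)$ with $i\ge j$ show that the projection of $w_j$ vanishes, a contradiction.

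This proves the first inequality. Adding it to the same inequality for the reverse order gives the second. □

**Proposition 2.4.** *If $A$ is extremal, then $\rho\ge n\log n-O(n)$.*

*Proof.* We may assume that $\rho\le n\log n$. Call a support $I$ *large* if $|I|\ge\sqrt n$, and *small* otherwise. Define
$$d_j=\dim\operatorname{span}\{v^I\mid j\in J_I,\ I\text{ large}\},\qquad L_j=\operatorname{span}\{u^I\mid j\in J_I,\ |J_I|\ge\sqrt n\}.$$
Number the indices so that $d_1\le\dots\le d_n$.

We first bound $d_k$ from below. For fixed $j$, consider the zeros $u^I$ with $I$ small and $j\in J_I$. Their span has a basis consisting of at most $\dim W_j$ of them. Hence their supports cover at most $\sqrt n\dim W_j$ indices. By Lemma 2.3, the equations in (1) with small $I$ involve at most $2\rho\sqrt n$ entries of $B$. This set of entries depends only on the type.

Consider the matrices $B$ which vanish at these entries and outside the leading $k\times k$ block. For them, membership in $\mathcal F(A)$ amounts to at most $d_1+\dots+d_k$ linear conditions. Since $\dim\mathcal F(A)=1$, we get
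$$kd_k\ge k^2/2-2\rho\sqrt n-1.$$
Thus $d_k\ge k/4$ for all $k\ge k_0:=2(2\rho\sqrt n+1)^{1/2}$.

Next we check that Lemma 2.1 applies to $L_j$ and the family of large supports $I$ with $j\in J_I$. Let $z$ be a zero of $H$ which is a sum of such $u^I$. Then $(Hz)_j=0$ and $|\operatorname{supp}z|\ge\sqrt n$. Let $u$ be a minimal zero supported in $\operatorname{supp}z$. For small $\delta>0$ the vector $z-\delta u$ is a zero, so $0\le\delta Hu\le Hz$. Hence $Hu$ vanishes at $j$ and on $\operatorname{supp}z$, and $u\in L_j$. The lemma yields
$$\dim L_k\ge1+\log d_k\ge\log(k/2),\qquad k\ge k_0.$$

Finally, let $V=\sum_jL_j$. This space has a basis of minimal zeros, each of which lies in at least $\sqrt n$ of the spaces $W_j$. Therefore $\dim V\le2\rho/\sqrt n$. Choose a set $P$ of $\dim V$ coordinates onto which $V$ projects injectively. Apply Lemma 2.3 with an order in which $P$ comes last. This gives
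$$\rho\ge\sum_{k\notin P}\dim L_k\ge\log n!-n-(k_0+|P|)\log n.$$
The last term is $o(n)$, and the claim follows. □

## 3 General construction

Call a copositive matrix *strict* if $J_I=I$ for all its minimal zero supports. All zeros of a strict matrix $A$ are minimal. Indeed, if the support of a zero $z$ contains $I$, then $z^TAu^I=0$, and hence $\operatorname{supp}z=I$.

### 3.1 Branching of zeros

Let $H\in\mathcal{COP}^n$ be strict. Normalize its zeros by prescribing the value of a linear functional which is positive on them. The normalized zeros of a nearby matrix $A$ of the same type depend continuously on $A$.

We add $p$ variables and consider matrices $(A\oplus0)+\varepsilon^2R$. Let $R_0\in\mathcal S^{n+p}$ have lower right block $G\in\mathcal S^p$, and assume the following.

**(B1)** If $v\ge0$, and $x$ is either $0$ or a zero of $H$, then $R_0[(x,v)]\ge0$. Equality holds exactly for the nonnegative multiples of finitely many vectors $(u^i,v^i)$. Here the $u^i$ are normalized zeros of $H$, not necessarily distinct.

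**(B2)** For each $i$, the matrix $G_{\operatorname{supp}v^i}$ is positive definite, and $R_0(u^i,v^i)$ is positive at the new indices outside $\operatorname{supp}v^i$.

Let $I_i$ be the support of $(u^i,v^i)$, and let $u^i(A)$ be the zero of $A$ corresponding to $u^i$. Consider
$$\Phi_i(\eta,v)=A[\eta]+R[(u^i(A)+\varepsilon\eta,\,v)].$$
Here $v$ is a real vector supported in $\operatorname{supp}v^i$, and $\eta$ is a real vector supported in $\operatorname{supp}u^i$ with one fixed index removed.

At $(A,R,\varepsilon)=(H,R_0,0)$ the function $\Phi_i$ has a positive definite Hessian and the minimizer $(0,v^i)$. For nearby triples let $\varphi_i$ be its minimal value, and let $z^i=(u^i(A)+\varepsilon\eta,v)$ be evaluated at its minimizer. Both are continuous in the triple and analytic in $(R,\varepsilon)$. We note two immediate properties.

**(P1)** The gradient of $\varphi_i$ with respect to $R$ is $z^i(z^i)^T$.

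**(P2)** If $z=(u^i(A),v)$ has support $I_i$ and $(Rz)_{I_i}=0$, then $\varphi_i=0$ and $z^i=z$, independently of $\varepsilon$.

**Lemma 3.1.** *Let $(A,R,\varepsilon)$ be sufficiently close to $(H,R_0,0)$, with $A$ of the type of $H$ and $\varepsilon>0$. If all $\varphi_i$ vanish, then $\hat A=(A\oplus0)+\varepsilon^2R$ is copositive and strict, and its zeros are the positive multiples of the $z^i$.*

*Proof.* By continuity, $z^i$ is nonnegative with support $I_i$. We have
$$\hat A[(u^i(A)+\varepsilon\eta,v)]=\varepsilon^2\Phi_i(\eta,v).$$
Hence $\varphi_i=0$ implies that $\hat A_{I_i}$ is positive semi-definite, with kernel generated by $z^i$.

The vector $\hat Az^i$ is positive outside $I_i$. At the old indices this holds because it is close to $Hu^i$. At the new indices it equals $\varepsilon^2Rz^i$, and (B2) applies.

We claim that $\hat A[z]>0$ for every non-zero $z\ge0$ whose support contains no $I_i$. Otherwise there are triples tending to $(H,R_0,0)$ and such vectors $z$, of unit length, with $\hat A[z]\le0$. Since $A$ is copositive, they satisfy $R[z]\le0$. A limit point $(x,v)$ then has $H[x]=0$ and $R_0[(x,v)]\le0$. By (B1) its support is some $I_i$, a contradiction.

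By successive subtraction, every $z\ge0$ can be written as $\sum_i\tau_iz^i+z'$, where $\tau_i\ge0$, $z'\ge0$, and the support of $z'$ contains no $I_i$. All terms in the expansion of $\hat A[z]$ are nonnegative. No $I_i$ contains another, so $(z^i)^T\hat Az^k>0$ for $i\ne k$. Hence $\hat A[z]=0$ only if $z'=0$ and at most one $\tau_i$ is positive. □

### 3.2 Multipliers

Let $(u^\gamma)$ be a finite family of nonnegative vectors. A *multiplier* of this family is a family of real vectors $(f^\gamma)$ such that
$$\operatorname{supp}f^\gamma\cap\operatorname{supp}u^\gamma=\emptyset,\qquad u^\gamma\cdot f^\delta=u^\delta\cdot f^\gamma\quad\text{for all }\gamma,\delta.\tag{2}$$
If the $u^\gamma$ are the zeros of a strict matrix $A$, then $(Bu^\gamma)$ is a multiplier for every $B\in\mathcal F(A)$. Hence $A$ is extremal under the following condition.

**(E)** The vectors $u^\gamma$ span the whole space, and their multipliers form a space of dimension at most 1.

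The induction needs a second condition. It concerns a subfamily of $a$ vectors $u^\alpha$, which we call *active*.

**(W)** There are $\xi,\mathbf s\in\mathbb R^a$ with the following property. If $(f^\alpha)$ is a multiplier of the active subfamily, $\lambda\in\mathbb R$, and
$$\sum_\beta\xi_\beta\,u^\alpha\cdot f^\beta=\lambda s_\alpha\quad\text{for all active }\alpha,$$
then $\lambda=0$ and all $f^\alpha$ vanish.

We call $(\xi,\mathbf s)$ a *witness*. Both conditions are invariant under rescaling of the vectors. For fixed supports, condition (E) and the property of being a witness are lower bounds on the ranks of matrices with polynomial entries. In particular, if one witness exists, then the witnesses form an open dense set.

**Definition 3.2.** A strict matrix $H\in\mathcal{COP}^n$ is *admissible* if it has exactly $n$ zeros up to scaling, divided into $a$ *active* zeros, one *special* zero $u^*$, and *passive* zeros, such that:

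(i) the non-active zeros are linearly independent modulo the span of the active ones;

(ii) $H$ is a limit of matrices $A$ of the same type whose zeros satisfy (E) and (W);

(iii) some index $q$ lies in the supports of all zeros except $u^*$, and $u^*_q=0$.

The induction starts from the circulant matrix $T$ with first row $(1,-\frac{\sqrt3}2,\frac12,\frac12,-\frac{\sqrt3}2)$, which is extremal by [6]. Its zeros are $u^1=(1,\sqrt3,1,0,0)$ and the successive right cyclic shifts $u^2,\dots,u^5$. They form a basis. The matrix is strict, because $Tu^1=(0,0,0,\frac12,\frac12)$. We declare $u^1,\dots,u^4$ active and $u^5$ special.

**Lemma 3.3.** *The zeros of $T$ satisfy (E) and (W).*

*Proof.* Since the zeros form a basis, every multiplier equals $(Bu^\gamma)$ for some $B\in\mathcal F(T)$. This gives (E).

For (W) take $\xi=\mathbf s=e_1$. The equations $u^\alpha\cdot f^1=\lambda s_\alpha$ for $\alpha=1,2,3$ give $\lambda=0$ and $f^1=0$. Then $u^1\cdot f^\alpha=0$ for all $\alpha$, so
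$$f^2=(0,0,0,0,t_2),\quad f^3=(-\sqrt3t_3,t_3,0,0,0),\quad f^4=(0,t_4,-\sqrt3t_4,0,0).$$
The remaining equations (2) read $t_2=t_3=t_4$ and $\sqrt3t_2=-2t_4$. Hence all $t_i$ vanish. □

## 4 The doubling step

Let $H$ be admissible, and let $A$ be a nearby matrix of the same type. We also allow $H=T$, in which case only $A=T$ is considered. Fix an integer $b$ with $2\le b\le a-1$. We add $b+2$ variables $s\in\mathbb R$, $w\in\mathbb R^b$, $y\in\mathbb R$.

### 4.1 Parametrization

Let $m=(\frac12,\frac1{2(b-1)},\dots,\frac1{2(b-1)})\in\mathbb R^b$ and $M=\operatorname{diag}m$. Put
$$\bar w=m\cdot w,\qquad\langle w,w'\rangle=w^TMw',\qquad\|w\|^2=\langle w,w\rangle,\qquad\zeta=\sqrt{23}\,(1,-1,\dots,-1).$$
Then $\bar\zeta=0$, $\|\zeta\|^2=23$ and $|\zeta_j|<5$.

We need four linear functionals $\psi,\sigma,\nu,\theta$ on $\mathbb R^n$. Put $\psi(x)=x_q$, or $\psi=0$ if $H=T$. Choose $\sigma$ such that $\sigma>2\psi$ on the active zeros of $H$, $\sigma=\psi$ on its passive zeros, and $\sigma>0$ on its special zero. This is possible by (i), starting from $\sigma(x)=3\cdot\mathbf 1^Tx$ on the span of the active zeros. Normalize all zeros $u^\gamma$ of $A$ by $\sigma(u^\gamma)=9$.

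Put $\nu(x)=(Ax)_q/(Au^*)_q$. This functional equals 1 at $u^*$, vanishes at the other zeros of $A$, and depends continuously on $A$. For $H=T$, define $\nu$ by these values. Finally, put
$$\theta=\tfrac12(3\sigma-23\nu)-\psi .$$
For $A$ close to $H$ we have $\theta>9$ on the active zeros, $|\theta|<9$ on the passive zeros, and $\theta(u^*)=2$.

Define the matrix $R_A$ by
$$R_A[(x,s,w,y)]=(y-s+\bar w-\theta(x))^2+(s+\bar w-\sigma(x))^2+2s\bar w+\|w-\bar w\mathbf 1\|^2-2\nu(x)\langle\zeta,w\rangle.\tag{3}$$
Its lower right block is given by
$$G[(s,w,y)]=(y-s+\bar w)^2+s^2+\|w\|^2+4s\bar w.$$
This form is positive on non-zero nonnegative vectors. It is positive definite on the subspaces $w=0$ and $s=0$. It is also positive definite on $y=0$, where it equals $2s^2+2s\bar w+2\bar w^2+\|w-\bar w\mathbf 1\|^2$.

### 4.2 First order conditions

To each zero of $A$ we assign one or two nonnegative vectors, its *children*. They are listed in Table 1, together with the products obtained by differentiating (3). In the last row $\psi$ is identified with its coefficient vector.

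| parent | child $z$ | $R_Az$ |
|---|---|---|
| any $u^\gamma$ | $z_0^\gamma=(u^\gamma,\ 9,\ 0,\ \theta(u^\gamma)+9)$ | $(0,\ 0,\ M(9\cdot\mathbf 1-\nu(u^\gamma)\zeta),\ 0)$ |
| active $u^\alpha$ | $z_1^\alpha=(u^\alpha,\ 0,\ 9\cdot\mathbf 1,\ \theta(u^\alpha)-9)$ | $(0,\ 9,\ 0,\ 0)$ |
| $u^*$ | $z_1^*=(u^*,\ 1,\ 5\cdot\mathbf 1+\zeta,\ 0)$ | $(2\psi,\ 0,\ 0,\ 2)$ |

Table 1: Children of the zeros

In each row, $R_Az$ vanishes on $\operatorname{supp}z$ and is positive at the new indices outside $\operatorname{supp}z$.

### 4.3 Copositivity

**Lemma 4.1.** *The matrix $R_0=R_H$ satisfies (B1) and (B2), the vectors $(u^i,v^i)$ being the children of the zeros of $H$.*

*Proof.* Condition (B2) and the case $x=0$ of (B1) have been checked above.

If $x$ is a normalized zero other than $u^*$, then $\nu(x)=0$ and all terms of (3) are nonnegative. They vanish exactly when $w=\bar w\mathbf 1$, $\{s,\bar w\}=\{0,9\}$ and $y=\theta(x)+s-\bar w$. The nonnegative solutions are the children of $x$.

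On the space of vectors $(\tau u^*,s,w,y)$ consider the form
$$Q=R_H-\tfrac2{11}\,y\,\langle9\cdot\mathbf 1-\zeta,w\rangle .$$
The last coordinate of $z_0^*$ is 11, and $\langle9\cdot\mathbf 1-\zeta,5\cdot\mathbf 1+\zeta\rangle=22$. By Table 1, both $z_0^*$ and $z_1^*$ therefore lie in the kernel of $Q$. The subspace $\tau=y=0$ is complementary to their span, and there $Q=G$ is positive definite.

Thus $Q\succeq0$, with kernel spanned by $z_0^*$ and $z_1^*$. The subtracted term is nonnegative for $w,y\ge0$. On the kernel it vanishes only at multiples of $z_0^*$ or $z_1^*$. □

Fix a small $\varepsilon_0>0$. By (P2) and Lemma 3.1, for all $A$ close to $H$ the matrix $(A\oplus0)+\varepsilon_0^2R_A$ is copositive and strict, with the zeros of Table 1. Put
$$\hat H=(H\oplus0)+\varepsilon_0^2R_H.$$
We declare the children of active zeros active, $z_1^*$ special, and the other children passive.

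### 4.4 Extremality

Now let $A$ be close to $H$ and satisfy (E) and (W). Its $n$ zeros then form a basis. We shall move the active children into general position.

**Lemma 4.2.** *There are a witness $(\xi,\mathbf s)$ for $A$ and vectors $w^\alpha\in\mathbb R^b$, arbitrarily close to $9\cdot\mathbf 1$, such that*
$$\|w^\alpha\|=s_\alpha,\qquad\sum_\alpha\xi_\alpha w^\alpha=0,\qquad\xi\cdot\mathbf s\ne0,\qquad\operatorname{span}\{w^\alpha\}=\mathbb R^b.\tag{4}$$

*Proof.* Choose $a$ vectors of norm 9 near $9\cdot\mathbf 1$, any $b$ of which are independent. Since $a>b$, they satisfy a linear relation with non-zero coefficients $\xi^0_\alpha$. Since $b\ge2$, they are not all parallel. Hence the map $(w^\alpha)\mapsto\sum\xi_\alpha^0w^\alpha$, restricted to the product of spheres, is a submersion at this point.

By the implicit function theorem, the first two conditions in (4) have a nearby solution for every $(\xi,\mathbf s)$ close to $(\xi^0,9\cdot\mathbf 1)$. This solution still spans $\mathbb R^b$. The witnesses with $\xi\cdot\mathbf s\ne0$ are dense, so we may choose one of them. □

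Since the zeros of $A$ form a basis, there is a matrix $R'$ close to $R_A$, with the same block $G$, such that for active $\alpha$
$$R'[(u^\alpha,s,w,y)]=(y-s+\bar w-\theta(u^\alpha))^2+(s-s_\alpha)^2+\|w-w^\alpha\|^2-s_\alpha^2+4s\bar w,$$
and $R'[(u^\gamma,\cdot)]=R_A[(u^\gamma,\cdot)]$ for non-active $\gamma$. Indeed, for $s_\alpha=9$ and $w^\alpha=9\cdot\mathbf 1$ the right-hand side agrees with (3).

Because $\|w^\alpha\|=s_\alpha$, all $\varphi_i$ vanish at $(A,R',0)$. At this triple the vectors $z^i$ are the non-active children from Table 1, together with
$$z_0^\alpha=(u^\alpha,\ s_\alpha,\ 0,\ \theta(u^\alpha)+s_\alpha),\qquad z_1^\alpha=(u^\alpha,\ 0,\ w^\alpha,\ \theta(u^\alpha)-\bar w^\alpha).$$

**Lemma 4.3.** *The vectors $z^i$ at $(A,R',0)$ satisfy (E) and (W).*

*Proof.* *Spanning.* The vectors $z_0^\gamma$ project onto a basis of $\mathbb R^n$. By (4), the differences $z_0^\alpha-z_1^\alpha$ span the subspace $\{x=0,\ y-s+\bar w=0\}$. The difference $z_1^*-z_0^*$ has $x=0$ and $y-s+\bar w=2$. Hence the children span the whole space.

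*Multipliers of the active children.* Such a multiplier assigns a vector $(f^\alpha,0,h^\alpha,0)$ to $z_0^\alpha$ and a vector $(g^\alpha,k_\alpha,0,0)$ to $z_1^\alpha$. Equations (2) for two children with the same subscript say that $(f^\alpha)$ and $(g^\alpha)$ are multipliers of the active zeros of $A$. The pair $z_0^\alpha,z_1^\beta$ then gives
$$u^\alpha\cdot(g^\beta-f^\beta)+s_\alpha k_\beta=w^\beta\cdot h^\alpha.$$
Multiply by $\xi_\beta$ and sum over $\beta$. The right-hand side vanishes, and the witness property yields $g^\beta=f^\beta$. Thus $s_\alpha k_\beta=w^\beta\cdot h^\alpha$ for all $\alpha,\beta$. Since the $w^\beta$ span $\mathbb R^b$, there is $c\in\mathbb R^b$ with
$$g^\alpha=f^\alpha,\qquad h^\alpha=s_\alpha c,\qquad k_\alpha=w^\alpha\cdot c.\tag{5}$$

*Condition (W).* Take the entries $\xi_\alpha,s_\alpha$ at the children $z_0^\alpha$, and zero entries at the children $z_1^\alpha$. The equations in (W) become
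$$\sum_\beta\xi_\beta\,u^\alpha\cdot f^\beta=\lambda s_\alpha,\qquad\sum_\beta\xi_\beta\,u^\alpha\cdot f^\beta+(\xi\cdot\mathbf s)\,w^\alpha\cdot c=0.$$
The first group gives $\lambda=0$ and $f^\alpha=0$. The second then gives $c=0$. By (5) the multiplier vanishes.

*Multipliers of all children.* Use the notation $(f^\gamma,0,h^\gamma,0)$ for all $z_0^\gamma$, and let $(g^*,0,0,\mu)$ be assigned to $z_1^*$. The family $(f^\gamma)$ is a multiplier of all zeros of $A$. By (E) it is proportional to $(Au^\gamma)$.

Assigning $(Au^\gamma,0,0,0)$ to each child of $u^\gamma$ defines a multiplier of the children. After subtracting a multiple of it, we may assume that all $f^\gamma$ vanish. It remains to show that the whole multiplier vanishes.

Put $w^*=5\cdot\mathbf 1+\zeta$. Pairing $z_1^*$ with $z_0^\alpha$ and $z_1^\alpha$, and using (5), we get
$$u^\alpha\cdot g^*+(\theta(u^\alpha)+s_\alpha)\mu=s_\alpha\,w^*\cdot c,\qquad u^\alpha\cdot g^*+(\theta(u^\alpha)-\bar w^\alpha)\mu=w^\alpha\cdot c.$$
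The difference of these equations is
$$s_\alpha(\mu-w^*\cdot c)+w^\alpha\cdot(\mu m+c)=0.$$
By (4) this implies $\mu=w^*\cdot c$ and $c=-\mu m$. Hence $\mu=-5\mu$, so $\mu=0$ and $c=0$.

The pairs $z_0^\gamma,z_1^\alpha$ now give $w^\alpha\cdot h^\gamma=0$, so all $h^\gamma$ vanish. Finally, the pairs $z_0^\gamma,z_1^*$ give $u^\gamma\cdot g^*=0$ for all $\gamma$, so $g^*=0$. □

Lemma 4.3 concerns $\varepsilon=0$, whereas $\hat H$ is defined with a value $\varepsilon_0$ that does not depend on $A$. We pass from one to the other by analytic continuation.

**Lemma 4.4.** *The matrix $(A\oplus0)+\varepsilon_0^2R_A$ is a limit of matrices of the same type whose zeros satisfy (E) and (W).*

*Proof.* Keep $A$ fixed, and let $\Sigma$ be the set of pairs $(R,\varepsilon)$ near $(R_H,0)$ at which all $\varphi_i$ vanish. By (P2) it contains the segment $\{R_A\}\times[0,\varepsilon_0]$, along which the $z^i$ are the vectors of Table 1.

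On this segment the matrices $z^i(z^i)^T$ are linearly independent. To see this, multiply a linear relation among them by $(\ell,0,0,0)$, where $\ell$ is the element of the dual basis corresponding to $u^\gamma$. What remains is a relation among the children of $u^\gamma$, and these are independent.

By (P1), a neighbourhood $\Sigma_0$ of the segment in $\Sigma$ is a connected real analytic manifold. If $R'$ is chosen close enough to $R_A$, then $(R',0)\in\Sigma_0$.

Conditions (E) and (W), the latter with the witness from Lemma 4.3, are lower bounds on the ranks of matrices which are analytic on $\Sigma_0$. They hold at $(R',0)$, and hence on a dense subset of $\Sigma_0$. In particular, they hold at points arbitrarily close to $(R_A,\varepsilon_0)$. Lemma 3.1 turns these points into the required matrices. □

### 4.5 Result

**Proposition 4.5.** *The matrix $\hat H\in\mathcal{COP}^{n+b+2}$ is strict and is a limit of extremal matrices of the same type. The dimension of the span of its active zeros exceeds the corresponding dimension for $H$ by at most 1. If $b=a-1$, then $\hat H$ is admissible with $2a$ active zeros.*

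*Proof.* Let $A$ tend to $H$ in Lemma 4.4. This shows that $\hat H$ satisfies (ii) of Definition 3.2, which implies the first claim.

For active $\alpha$, the child $z_0^\alpha$ is the image of $u^\alpha$ under the linear map $x\mapsto(x,\sigma(x),0,\theta(x)+\sigma(x))$. Moreover, the difference $z_1^\alpha-z_0^\alpha$ in Table 1 does not depend on $\alpha$. This gives the second claim.

If $b=a-1$, then both the order of $\hat H$ and the number of its zeros equal $n+a+1$. The functional $y-s+\bar w-\theta(x)$ vanishes on all children except $z_1^*$. Together with the projection onto $x$, this proves (i). Condition (iii) holds with the index of $y$. □

## 5 Maximal depth

**Theorem 5.1.** *There is an absolute constant $C$ such that the following holds for all $n\ge9$.*

*(a) If $H\in\mathcal{COP}^n$ has the same type as some extremal matrix, then*
$$\dim\mathcal F(H)\le\frac{n(n+1)}2-n\log_2n+Cn.$$

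*(b) There is an exceptional non-extremal matrix $H\in\mathcal{COP}^n$ which is a limit of exceptional extremal matrices of the same type and satisfies*
$$\dim\mathcal F(H)\ge\frac{n(n+1)}2-n\log_2n-Cn.$$
*Its zeros span a space of dimension at most $2\log_2n+6$.*

*Proof.* Part (a) is Proposition 2.4.

For (b), start with $T$ and apply Proposition 4.5 repeatedly with $b=a-1$. After $l$ steps there are $2^{l+2}$ active zeros, and the order is $n_l=2^{l+2}+l+1$. Allowing any $b$ in the last of $K\ge1$ steps, we obtain a matrix $H$ of any order $n$ with $n_{K-1}+4\le n\le n_K$. Note that $2^{K+1}<n$.

The active zeros of $H$ span at most $K+4$ dimensions, and there are $K+1$ other zeros. So all zeros together span at most $2K+5$ dimensions. This is less than $n$ and less than $2\log n+3$.

We now estimate $\rho\le\sum_j\dim W_j$. Since $H$ is strict, $W_j$ is spanned by the zeros whose support contains $j$. Step $l$ introduces fewer than $2^{l+1}$ coordinates $w_j$. Among the non-active zeros, only the descendants of the special zero created in step $l$ are positive at these coordinates. There are $K-l+1$ such descendants. The number of remaining coordinates is $2K+5$. Therefore
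$$\rho\le n(K+4)+\sum_{l=1}^K2^{l+1}(K-l+1)+(2K+5)(K+1)\le n\log n+7n+O(\log^2n).$$

Every pair of indices lies in a common minimal zero support. Otherwise the corresponding entry would be unconstrained in (1), and the approximating extremal matrices would vanish outside this entry and its transpose. But their diagonals are positive.

Now let $A$ be a matrix of this type which is the sum of a positive semi-definite and a nonnegative matrix. Both summands vanish at all zeros of $A$, so the nonnegative summand is zero. Then $Au=0$ for every zero $u$, contrary to strictness. Thus all matrices of this type are exceptional. Since the zeros of $H$ do not span $\mathbb R^n$, the matrix $H$ is not extremal.

It remains to treat the orders $n_K+1$, $n_K+2$, $n_K+3$. Following [2], we append one, two or three copies of the first row and column to the matrices of order $n_K$. The minimal zeros are then the old ones, with the first entry placed at any one of the copies. So the new type depends only on the old one.

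Since every index shares a support with the index 1, system (1) forces the copied rows of $B$ to coincide. Hence the dimensions of the faces do not change. The matrices remain exceptional, $N$ grows by at most $3n$, and the span of the zeros grows by at most 3 dimensions. □

**Remark 5.2.** For $n=n_K$ these holes occur in strata of the largest possible dimension. The approximating extremal matrices are strict and have $n$ independent zeros. Near such a matrix, the type is defined by the $n$ equations $\det A_I=0$ [9, Corollary 1]. Their gradients are non-zero multiples of the independent matrices $u^I(u^I)^T$, and extremality is an open condition within a type. We thus obtain a manifold of extremal matrices of dimension $N-n$.

Conversely, the tangent space of any manifold of copositive matrices at a point $A$ is orthogonal to $uu^T$ for all zeros $u$ of $A$. If $A$ is exceptional and extremal, its dimension is therefore at most $N-n$.

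## 6 Conclusion

The holes found in [1] at order 6 are the first instances of a phenomenon which, at large orders, affects almost all dimensions of the cone. Within one type, the rank of the extremality system (1) can fall from $N-1$ to $n\log_2n+O(n)$, and it cannot fall below $n\log_2 n-O(n)$. By Remark 5.2, for infinitely many orders this happens even in strata which are essential in the sense of [1, Definition 6.1].

The result also limits what supports can reveal about linear dependence of minimal zeros, a question studied in [1, Section 3.2]. Among the matrices sharing their type with an exceptional extremal matrix, the least dimension spanned by the zeros lies between $\log_2n+1$ and $2\log_2n+6$ for $n\ge9$. What is the correct leading constant?

We have not determined the linear term in Theorem 5.1. Nor have we considered the codimension of the holes within their strata, which can exceed 1 already at order 6 [1, Section 6]. How fast can it grow with $n$?
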